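# Doppler Aliasing Removes the Phase Transition of Frequency Agile Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**—The number of extended targets that a frequency agile radar (FAR) recovers by convex optimization has been predicted from Gaussian phase transition curves, which make it proportional to the number of pulses $N$. Existing guarantees neglect the dependence of the Doppler shift on the carrier. We keep this dependence and determine the true scaling law on the standard range-Doppler grid. For any fixed relative frequency step below $1/5$, with all carriers within one octave, both standard and block sparse recovery handle on the order of $N^{2/3}$ randomly placed targets, and no more. The order drops to $N^{1/2}$ exactly when $N$ satisfies an arithmetic resonance condition. Neither threshold is sharp, and for a single resonance we obtain the limiting recovery probability in closed form. Restricting the grid to the Doppler cells that are unambiguous for every carrier restores the recovery of order $N/\log N$ targets.

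## I. Introduction

A frequency agile radar (FAR) transmits each of $N$ pulses on a carrier drawn at random from $M$ frequencies. The range-Doppler map of $K$ extended targets is then reconstructed by $\ell_1$ minimization (standard sparse recovery) or by $\ell_{2,1}$ minimization (block sparse recovery).

Huang et al. [2] proved that standard recovery handles order $\sqrt{N/\log(MN)}$ scatterers. Wang et al. [3] proved that block recovery handles order $N/(M\log(MN))$ random extended targets. Both proofs assume that all carriers see the same Doppler shift. Li et al. [1] keep the carrier-dependent shift in their model. Building on [4], they derive phase transition curves for Gaussian matrices, and they observe in simulations with $N=128$ that FAR follows these curves. They note that this agreement has no proof.

Results on other structured matrices make the agreement plausible. Chen et al. [5] recently proved the Gaussian transition for all matrices with a sufficiently spread row-space projection, including random partial Fourier matrices, which are FAR matrices with $M=1$. For block diagonal sampling, Monajemi and Donoho [6] found a displacement of the transition, but as a finite-size effect.

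We ask whether the transition survives the carrier dependence of the Doppler shift. It does not. The Doppler grid of [1]–[3] covers one unambiguous interval of the lowest carrier, so each higher carrier folds the top of the grid onto its bottom. This folding is familiar in radar, but its effect on sparse recovery appears not to have been determined. Our contributions are as follows.

- We show that the recovery probability lies between $\exp(-CK^r/N^{r-1})$ and $\exp(-cK^r/N^{r-1})$, up to $o(1)$. Here $r=2$ if some carrier folds grid points exactly onto grid points, and $r=3$ otherwise. Hence, for large $N$, neither the curves of [1] nor the guarantee of [3] extends to the actual FAR matrix.
- We find the exact limiting probability when a single carrier folds in this way.
- We prove that, for fixed $M$, the order $N/\log N$ of [3] holds without the narrowband assumption once the folded cells are removed.

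The negative results use $\ell_1$ concentration of bandlimited functions, a viewpoint taken from Donoho and Logan [7]. The positive results use interpolation kernels as in [8], randomized as in [9], together with the random phase argument of [10]. The main new ingredient is a kernel whose alias is cancelled by combining pulses from the two ends of the processing interval.

Section II gives the model and Section III collects preliminaries. Section IV determines the thresholds, and Section V treats the reduced grid. Section VI gives numerical examples and Section VII concludes.

We write $e(x)=e^{j2\pi x}$, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, $\mathcal N=\{0,\dots,N-1\}$ and $\mathcal M=\{0,\dots,M-1\}$. The letters $c,C$ denote positive constants independent of $N$ and $K$. Terms $o(1)$ vanish as $N\to\infty$, uniformly in $K$.

## II. FAR Signal Model

### A. Radar Model

Let $\delta=\Delta f/f_c$ be the frequency step divided by the lowest carrier frequency. Throughout, $M$ and $\delta$ are fixed, with
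$$M\ge2,\qquad 0<\delta<1/5,\qquad (M-1)\delta<1 .$$
The Doppler period of carrier $m$, measured in grid cells, is
$$P_m=\frac{N}{1+m\delta}\in(N/2,N].$$
The codes $C_n$ are i.i.d. and uniform on $\mathcal M$. The matrix of [1] is $\boldsymbol\Theta=[\boldsymbol\Theta_0,\dots,\boldsymbol\Theta_{N-1}]$, where
$$[\boldsymbol\Theta_q]_{n,p}=e\Big(\frac{pC_n}{M}+\frac{qn}{P_{C_n}}\Big),\qquad n,q\in\mathcal N,\ p\in\mathcal M .$$
To include partial observations, each row is retained independently with a fixed probability $\alpha\in(0,1]$.

We call a carrier $m\ge1$ **resonant** if $P_m$ is an integer.

### B. Target Model

Each Doppler cell is occupied independently with probability $\rho=K/N$, and $S$ is the set of occupied cells. For $q\notin S$, the range profile $\boldsymbol x_q\in\mathbb C^M$ is zero. The entries of the other profiles are i.i.d., each the product of a positive amplitude and an independent uniform phase. The amplitude law is fixed and arbitrary. This covers complex Gaussian profiles and the unit-modulus profiles simulated in [1]. The scene is independent of the pulses.

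Let $\|\cdot\|$ be the $\ell_1$ norm on $\mathbb C^M$ for standard recovery, and the $\ell_2$ norm for block recovery. We denote by $\mathsf P_{\rm rec}$ the probability that $\boldsymbol x$ is the unique solution of
$$\min_{\boldsymbol x'}\ \sum_q\|\boldsymbol x'_q\|\quad\text{s.t.}\quad\boldsymbol\Theta\boldsymbol x'=\boldsymbol\Theta\boldsymbol x. \tag{1}$$
Unless stated otherwise, every result holds for both norms.

## III. Preliminaries

### A. Separation of the Carriers

Let $\Omega_m$ be the set of retained pulses with $C_n=m$. Put $\boldsymbol\chi_m=[e(-pm/M)]_{p\in\mathcal M}$ and $\boldsymbol\Pi_m=\boldsymbol\chi_m\boldsymbol\chi_m^H/M$. Then
$$[\boldsymbol\Theta\boldsymbol h]_n=\sum_q e(nq/P_m)\,\boldsymbol\chi_m^H\boldsymbol h_q,\qquad n\in\Omega_m. \tag{2}$$
The vectors $\boldsymbol\chi_m$ are orthogonal. Hence $\boldsymbol h_q=g_q\boldsymbol\chi_m$ defines a null vector whenever $\sum_q g_qe(nq/P_m)=0$ for all $n\in\Omega_m$. The range of $\boldsymbol\Theta^H$ consists of the vectors
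$$\boldsymbol\eta_q=\sum_m\eta_m(q)\boldsymbol\chi_m,\qquad \eta_m\in\mathcal V_m:=\operatorname{span}\{q\mapsto e(-nq/P_m):n\in\Omega_m\}. \tag{3}$$

### B. Dual Certificates

Let $\|\cdot\|_*$ be the dual norm. For $q\in S$, let $\boldsymbol u_q$ be the gradient of $\|\cdot\|$ at $\boldsymbol x_q$, that is, the vector of phases of $\boldsymbol x_q$ or the vector $\boldsymbol x_q/\|\boldsymbol x_q\|_2$. Then $\|\boldsymbol u_q\|_*=1$. Each $\boldsymbol\Pi_m$ is a contraction for $\|\cdot\|_*$. Since the phases are independent and uniform, almost surely
$$0<\|\boldsymbol\Pi_m\boldsymbol u_q\|_*<1. \tag{4}$$
We use the following standard criterion.

**Lemma 1.** *Suppose the columns of the blocks $\boldsymbol\Theta_q$, $q\in S$, are jointly linearly independent. Suppose also that some $\boldsymbol\eta$ of the form (3) satisfies $\boldsymbol\eta_q=\boldsymbol u_q$ on $S$ and $\|\boldsymbol\eta_q\|_*<1$ elsewhere. Then $\boldsymbol x$ uniquely solves (1).*

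*Proof.* A null vector $\boldsymbol h\neq0$ is orthogonal to $\boldsymbol\eta$ and is not supported on $S$. Adding it increases the objective by at least $\sum_{q\notin S}(1-\|\boldsymbol\eta_q\|_*)\|\boldsymbol h_q\|>0$. ∎

## IV. Recovery Thresholds in FAR

### A. Obstructions

At a resonance, two targets can prevent recovery.

**Proposition 1.** *If carrier $m$ is resonant, then for every code sequence,*
$$\mathsf P_{\rm rec}\le(1-\rho^2)^{N-P_m}. \tag{5}$$

*Proof.* This is the usual birthday argument for repeated columns. The pairs $\{q,q+P_m\}$ with $0\le q<N-P_m$ are disjoint. Suppose both cells of one pair are occupied. By (2), $\boldsymbol h_q=-\boldsymbol h_{q+P_m}=\zeta\boldsymbol\chi_m$ defines a null vector for each $\zeta\in\mathbb C$. The derivative of the objective along it is $\Re[\zeta(\boldsymbol u_q-\boldsymbol u_{q+P_m})^H\boldsymbol\chi_m]$. By (4) and the independence of the phases, this is almost surely negative for some $\zeta$. ∎

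Without resonance there is no such repetition. However, the folded part of the grid is sampled almost twice as densely as the Doppler resolution, and three targets can still prevent recovery.

**Proposition 2.** *If $P_1$ is not an integer, then $\mathsf P_{\rm rec}\le\exp(-cK^3/N^2)+o(1)$.*

*Proof.* See Appendix A. ∎

The obstruction consists of targets in cells $k$, $k+1$ and $k+\lceil P_1\rceil$ whose profiles are close to multiples of $\boldsymbol\chi_1$. The loss of linear scaling does not depend on such profiles being possible, as the next result shows.

**Proposition 3.** *Consider block recovery. Let the nonzero profiles be i.i.d. from any fixed law that is invariant under a common phase rotation and satisfies $\mathbb P(\boldsymbol\chi_1^H\boldsymbol x_q\ne0)>0$. Then $\mathsf P_{\rm rec}\le\exp(-cN\rho^{r'})+o(1)$ for some integer $r'$.*

*Proof.* See Appendix A. ∎

### B. The Scaling Law

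Our main result shows that Propositions 1 and 2 have the right exponents.

**Proposition 4.** *Let $r=2$ if some carrier is resonant, and $r=3$ otherwise. There are constants $c,C>0$, depending only on $M$, $\delta$ and the amplitude law, such that*
$$\exp\Big(-C\frac{K^r}{N^{r-1}}\Big)-o(1)\ \le\ \mathsf P_{\rm rec}\ \le\ \exp\Big(-c\frac{K^r}{N^{r-1}}\Big)+o(1). \tag{6}$$
*If exactly one carrier $m$ is resonant, then*
$$\mathsf P_{\rm rec}=\exp\Big(-\frac{m\delta}{1+m\delta}\cdot\frac{K^2}{N}\Big)+o(1). \tag{7}$$

*Proof.* The upper bounds follow from Propositions 1 and 2. For the lower bounds, see Appendix B. ∎

Thus $\mathsf P_{\rm rec}\to1$ if and only if $K=o(N^{1-1/r})$, and $\mathsf P_{\rm rec}\to0$ if and only if $K/N^{1-1/r}\to\infty$.

### C. Discussion

At $K=\lambda N^{1-1/r}$, the probability stays away from both $0$ and $1$ for every fixed $\lambda>0$. So there is no sharp transition in $K$, even on the correct scale. The constants in (6) and (7) do not involve $\alpha$, so there is none in the fraction of retained pulses either. Block recovery has the same exponent as standard recovery, and in (7) it has the same limiting probability.

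Only exact resonance matters in the noiseless problem: (6) holds with $r=3$ however close the periods are to integers. If $\delta$ is irrational, the threshold is $N^{2/3}$ along all $N$.

The $N^{2/3}$ limit is a property of the convex program. To see this, let $N$ be prime and put
$$\boldsymbol\Phi_m=[e(nq/P_m)]_{n,q\in\mathcal N}.$$
Every minor of $\boldsymbol\Phi_0$ is nonzero by Chebotarëv's theorem. For $m\ge1$, a minor is a polynomial in $e(1/P_m)$ with a unique term of highest degree, so it vanishes for only countably many $\delta$. For all other $\delta$, (2) shows that the data distinguish all scenes with at most $\min_m|\Omega_m|/2\approx\alpha N/(2M)$ targets.

## V. Recovery on a Reduced Doppler Grid

Every obstruction above uses cells at both ends of the grid. Removing one end restores nearly linear scaling.

**Proposition 5.** *There are constants $R,c>0$ with the following property. Restrict the scene and program (1) to the cells $0\le q\le P_{M-1}-R$. Then, for every fixed support with $|S|\le cN/\log N$, recovery succeeds with probability $1-O(1/N)$.*

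*Proof.* See Appendix C. ∎

## VI. Numerical Examples

We evaluate the formulas at the parameters of [1], namely $M=4$ and $\delta=0.02$. No simulations are involved. The periods of the higher carriers are $50N/51$, $25N/26$ and $50N/53$, so resonance occurs exactly when $N$ is divisible by $51$, $26$ or $53$.

The curves of [1] are homogeneous in $(K,N)$. With all pulses retained, they predict success up to $K\approx0.087N$ for standard recovery and $K\approx0.115N$ for block recovery. The table gives the nonasymptotic bound (5) at $K=0.08N$, which lies in both predicted success regions.

| $N$ | 1325 | 2650 | 5300 | 10600 |
|---|---|---|---|---|
| $K$ | 106 | 212 | 424 | 848 |
| Upper bound on $\mathsf P_{\rm rec}$ | 0.62 | 0.39 | 0.15 | 0.022 |

The value $N=128$ used in [1] is not resonant, and our constant in Proposition 2 is very small. Our results therefore do not conflict with those simulations, but they rule out extrapolating them to large $N$. For these parameters, Proposition 5 asymptotically gives up $5.7\%$ of the Doppler grid.

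## VII. Conclusion

On the standard grid, FAR recovers order $N^{2/3}$ random extended targets, or order $N^{1/2}$ at a resonance, and has no sharp phase transition. Removing the folded Doppler cells restores order $N/\log N$. We have not determined the limiting probability at the scale $N^{2/3}$, the exact threshold on the reduced grid, or the effect of noise.

## Appendix A: Proof of Propositions 2 and 3

Write $P=P_1$ and assume $P\notin\mathbb Z$. We construct a concentrated null sequence on $\mathbb Z$, truncate it to $\mathcal N$, and repair the truncation error exactly.

### A. An Interpolation Lemma

**Lemma 2.** *With probability $1-o(1)$ over the pulses, the following holds. For every $C^1$ function $\varphi$ on the unit circle, some polynomial of degree less than $N$ agrees with $\varphi$ at all nodes $z_n=e(n/P)$, $n\in\Omega_1$, and its coefficients have $\ell_1$ norm at most $e^{C\sqrt N\log N}\|\varphi\|_{C^1}$.*

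*Proof.* Let $Q$ be an integer nearest to $P$. Group the nodes according to the nonempty sets $\Omega_1\cap\{i,i+Q\}$, $0\le i<Q$. Let $I_i$ be the shortest arc containing group $i$. Since $z_{i+Q}=e((i+Q-P)/P)$ and $0<|Q-P|\le1/2$, the nodes are distinct, and different arcs $I_i$ are at least $1/(2P)$ of a turn apart.

Divide the circle into $J=\lfloor\sqrt N\rfloor$ equal sectors, and let $\ell=\lfloor N/J\rfloor$. A sector has at most $2(P/J+1)$ possible nodes, each present independently with probability at most $1/2$. As $P=N/(1+\delta)$, Hoeffding's inequality shows that every sector has at most $\ell$ nodes, with probability at least $1-Je^{-c\sqrt N}$.

On this event, fill each sector up to exactly $\ell$ points by adding copies of a point at least $1/(4P)$ of a turn from every $I_i$. Let $\Lambda_i(z)=\prod(z-\omega)$, where $\omega$ runs over all $J\ell$ points except those of group $i$.

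Fix $z$ on the circle, and set aside its sector and the two neighboring sectors. Over the other sectors, the oscillations of $\log|z-\omega|$ sum to $O(\log J)$. The normalized integral of $\log|z-\omega|$ is zero over the circle and $O(J^{-1}\log J)$ over the three sectors set aside. Comparing sums with integrals, the points in the other sectors contribute $O(\ell\log J)$ to $\sum\log|z-\omega|$.

Each of the remaining $3\ell$ factors is at most $2$. For $z\in I_i$, each of them that occurs in $\Lambda_i$ is at least $c/N$. Omitting group $i$ from the distant sectors changes their contribution by $O(\log J)$. Consequently,
$$\max_{|z|=1}|\Lambda_i(z)|\le e^{C\sqrt N\log N},\qquad \min_{z\in I_i}|\Lambda_i(z)|\ge e^{-C\sqrt N\log N}.$$
Bernstein's inequality gives $\max|\Lambda_i'|\le N\max|\Lambda_i|$ on the circle.

Let $\lambda_i$ be the constant or affine polynomial interpolating $\varphi/\Lambda_i$ on the one or two nodes of group $i$. Its coefficients are bounded by a constant times the $C^1$ norm of $\varphi/\Lambda_i$ on $I_i$, however close the two nodes are. The polynomial $\sum_i\lambda_i\Lambda_i$ interpolates $\varphi$ and has degree at most $J\ell-1<N$. Each coefficient is bounded by its maximum on the circle, which proves the lemma. ∎

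### B. A Concentrated Null Vector

Using a product of Ingham's type [14], set
$$f(x)=\operatorname{sinc}^2(2x/5)\prod_{i\ge1}\operatorname{sinc}^2(\varepsilon i^{-4/3}x).$$
We have $2/5<(1-\delta)/2$ and $\operatorname{sinc}^2(1/5)=0.8751\ldots>7/8$. We can therefore fix $\varepsilon>0$ so small that

- the Fourier transform of $f$ is supported inside $(-\frac{1-\delta}2,\frac{1-\delta}2)$, and
- $f\ge7/8$ on $[-1/2,1/2]$.

At least $\lfloor(\varepsilon|x|)^{3/4}\rfloor$ factors are at most $\pi^{-2}$, so $0\le f(x)\le Ce^{-c|x|^{3/4}}$. Poisson summation gives, for all real $x$,
$$\sum_{q\in\mathbb Z}f(q+x)=\int f\le5/2. \tag{8}$$

Let $\nu=(1+\delta)/2$ and $\Gamma=N-P$. For an integer $k\in[\Gamma/4,3\Gamma/4]$, define
$$\tilde f(x)=e(-\nu x)f(x-k-\tfrac12),\qquad g_q=\tilde f(q)-\tilde f(q-P),\quad q\in\mathbb Z.$$
The function $F(s)=\int\tilde f(x)e(sx)\,dx$ is supported in $(\delta,1)$. For $0\le s<1+\delta$, it follows that $F(s+i)=0$ for every integer $i\ne0$. Poisson summation then yields
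$$\sum_{q\in\mathbb Z}g_qe(sq)=F(s)\,(1-e(sP)).$$
This vanishes at $s=n/P$ for every $n\in\mathcal N$.

The sequence $g$ is concentrated near $k+\frac12$ and $k+\frac12+P$, both at distance at least $cN$ from the ends of the grid. Hence $\varphi(z)=\sum_{q\notin\mathcal N}g_qz^q$ has $C^1$ norm at most $e^{-cN^{3/4}}$. Add the coefficients supplied by Lemma 2 to the restriction of $g$ to $\mathcal N$, and call the result $g^*$. The correction has $\ell_1$ norm $o(1)$, and $\boldsymbol h_q=g_q^*\boldsymbol\chi_1$ is an exact null vector of $\boldsymbol\Theta$. By (8), uniformly in $k$,
$$\|g^*\|_1\le5+o(1),\qquad |g_q^*|\ge\tfrac78-o(1)\ \text{ for } q\in E_k:=\{k,\,k+1,\,k+\lceil P\rceil\}. \tag{9}$$

### C. Descent

Condition on pulses for which Lemma 2 holds. Let $b_0>0$ lie in the support of the amplitude law, and let $\zeta_q$ be the phase factor of $g_q^*$. Suppose that
$$\|\boldsymbol x_q-b_0\zeta_q\boldsymbol\chi_1\|\le0.01\,b_0\|\boldsymbol\chi_1\|\qquad\text{for all }q\in E_k. \tag{10}$$
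By phase invariance, this event has probability $(p_0\rho)^3$ for a constant $p_0>0$.

For small $s>0$ and $t=s|g_q^*|/b_0$, write
$$\boldsymbol x_q-s\boldsymbol h_q=(1-t)\boldsymbol x_q+t(\boldsymbol x_q-b_0\zeta_q\boldsymbol\chi_1).$$
On $E_k$, the norm of this block is at most $\|\boldsymbol x_q\|-0.98s|g_q^*|\|\boldsymbol\chi_1\|$. Every other block grows in norm by at most $s|g_q^*|\|\boldsymbol\chi_1\|$. By (9), the objective changes by at most
$$s\|\boldsymbol\chi_1\|\big(5-1.98\cdot\tfrac{21}8+o(1)\big)<0 .$$
So (10) implies failure. The even values of $k$ give at least $\Gamma/5$ disjoint sets $E_k$, whence
$$\mathsf P_{\rm rec}\le(1-(p_0\rho)^3)^{\Gamma/5}+o(1).$$
This proves Proposition 2.

For Proposition 3, choose $s_0>0$ such that $\Re(\boldsymbol u_q^H\boldsymbol\chi_1)\ge s_0\|\boldsymbol\chi_1\|_2$ with positive probability. Replace $E_k$ by two windows around the centers of $g$, of fixed total size $r'$. Choose them so that $g^*$ has $\ell_1$ mass at least $1$ inside and at most $s_0/2$ outside.

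With probability $(c\rho)^{r'}$, every cell in the windows is occupied and satisfies $\Re(\zeta_q\boldsymbol u_q^H\boldsymbol\chi_1)\ge s_0\|\boldsymbol\chi_1\|_2$. The derivative along $-\boldsymbol h$ is then at most $-s_0\|\boldsymbol\chi_1\|_2/2$. There are at least $cN$ disjoint choices of windows, which gives the claim. If instead $P_1\in\mathbb Z$, each occupied pair in the proof of Proposition 1 causes failure with a fixed positive probability, and the claim follows again. ∎

## Appendix B: Proof of Proposition 4

We construct the certificate of Lemma 1. Throughout, $N$ is sufficiently large.

### A. Passing to the Random Pulses

Let $T\subset\mathcal N$, and let $\boldsymbol\Phi_{m,T}$ consist of the columns of $\boldsymbol\Phi_m$ indexed by $T$. For a matrix $\boldsymbol L\in\mathbb C^{\mathcal N\times T}$, let $\boldsymbol L[T]$ be the square matrix formed by its rows in $T$.

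Call a deterministic $\boldsymbol L$ *realizable on carrier $m$* if the columns of $\boldsymbol L+\boldsymbol Z$ lie in $\mathcal V_m$, where $\boldsymbol Z$ is a sum of a bounded number of matrices
$$\boldsymbol X\,\big(N^{-1}\boldsymbol\Phi_m^H\boldsymbol D\,\boldsymbol\Phi_{m,T}\big)\,\boldsymbol X'. \tag{11}$$
Here $\boldsymbol X,\boldsymbol X',\boldsymbol D$ are diagonal with bounded entries, and $\boldsymbol X,\boldsymbol X'$ are deterministic. The diagonal entries of each $\boldsymbol D$ are independent, centered functions of the pulses. Different summands may be dependent.

**Lemma 3.** *Let $\boldsymbol L$ be realizable on carrier $m$, with absolute row sums at most $C_0$. Suppose the absolute row and column sums of $\boldsymbol L[T]-\boldsymbol I$ are at most $\beta\le1/4$. Let $\boldsymbol y\in\mathbb C^T$ be independent of the pulses, with independent centered entries of modulus at most $1$.*

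*For each $\varepsilon>0$ there is $c_1>0$ such that, if $|T|\le c_1N/\log N$, the following hold with probability $1-O(1/N)$:*

1. *The restriction map $\mathcal V_m\to\mathbb C^T$ is onto.*
2. *Some $\eta\in\mathcal V_m$ equals $\boldsymbol y$ on $T$ and satisfies $\|\eta-\boldsymbol L\boldsymbol y\|_\infty\le2C_0\beta+\varepsilon$.*

*Proof.* The large sieve [11] states that a matrix $[e(nx_i)]_{n\in\mathcal N,i}$ has squared norm at most $N+\Delta^{-1}$ when the $x_i$ are $\Delta$-separated modulo $1$. Applying it to each half of the grid gives $\|\boldsymbol\Phi_m\|_2^2\le4N$.

Put $k=|T|$ and $\boldsymbol Y=N^{-1}\boldsymbol\Phi_m^H\boldsymbol D\boldsymbol\Phi_{m,T}$. The matrix $\boldsymbol Y[T]$ is a sum of independent centered matrices of norm at most $b=Ck/N$. Its matrix variance is at most $v=Ck\|\boldsymbol\Phi_m\|_2^2/N^2\le Ck/N$. The matrix Bernstein inequality [12] gives
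$$\mathbb P(\|\boldsymbol Y[T]\|_2\ge t)\le2k\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
For small $c_1$, we obtain $\|\boldsymbol Z[T]\|_2\le1/4$ with probability $1-O(1/N)$. Schur's test gives $\|\boldsymbol L[T]-\boldsymbol I\|_2\le1/4$. Hence $(\boldsymbol L+\boldsymbol Z)[T]$ has an inverse of norm at most $2$, which proves the first assertion.

The Euclidean norm of a row of $\boldsymbol Y$ has mean square at most $Ck/N$. It is a convex function of $\boldsymbol D$ with Lipschitz constant at most $2/\sqrt N$. A convex $\Lambda$-Lipschitz function of independent bounded variables exceeds its mean by $t$ with probability at most $Ce^{-ct^2/\Lambda^2}$ [13]. So, with probability $1-O(1/N)$, all rows of $\boldsymbol Z$ have norm at most $C\sqrt{(k+\log N)/N}$.

Let $\boldsymbol z=((\boldsymbol L+\boldsymbol Z)[T])^{-1}\boldsymbol y$ and $\eta=(\boldsymbol L+\boldsymbol Z)\boldsymbol z$. Conditionally on the pulses, Hoeffding's inequality in $\boldsymbol y$ gives, with probability $1-O(1/N)$,
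$$\|\boldsymbol Z\boldsymbol z\|_\infty\le\xi:=C\sqrt{(k+\log N)\log N/N}.$$
Since $\boldsymbol L[T](\boldsymbol z-\boldsymbol y)=(\boldsymbol I-\boldsymbol L[T])\boldsymbol y-\boldsymbol Z[T]\boldsymbol z$, we have $\|\boldsymbol z-\boldsymbol y\|_\infty\le\frac43(\beta+\xi)$. The identity $\eta-\boldsymbol L\boldsymbol y=\boldsymbol L(\boldsymbol z-\boldsymbol y)+\boldsymbol Z\boldsymbol z$ gives the second assertion for small $c_1$. ∎

### B. Kernels for One and Two Points

We say that $F$ has spectrum in $I$ if $F(x)=\int\hat F(s)e(-sx)\,ds$, with $\hat F$ smooth and supported in $I$. Fix an even function $w\ge0$ with spectrum in $[-\delta/5,\delta/5]$, such that $w(0)=1$ and $w<1$ elsewhere. The squared modulus of the Fourier transform of a narrow smooth probability density is such a function. Set
$$\kappa=1-\max_{i\in\mathbb Z\setminus\{0\}}w(i)>0,\qquad\tau=\kappa^3/4,\qquad\nu=(1+\delta)/2 .$$

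Let $\mathcal C$ be a set of one or two integers. If $\mathcal C=\{a\}$, define
$$A_a=0,\qquad B_a(x)=e(-\delta(x-a)/2)\,w(x-a).$$
If $\mathcal C=\{a,b\}$, put $W(x)=1-(1-w(x-a))(1-w(x-b))$ and define
$$A_a(x)=(1-\tau)\,e(-\nu(x-a))\cos^2\!\Big(\frac{\pi(x-a)}{2(b-a)}\Big)W(x),$$
$$B_a(x)=\tau\,e(-\delta(x-a)/2)\,w(x-a)\,\frac{1-w(x-b)}{1-w(a-b)} .$$
The kernels for $b$ are defined symmetrically. In both cases, let $G_a=A_a+B_a$.

The squared cosine has frequencies in $[-1/2,1/2]$. Hence $A_a$ has spectrum in $[0.1\delta,\,1+0.9\delta]$, while $B_a$ has spectrum in $[0.1\delta,\,0.9\delta]$. Moreover,
$$G_a(b)=\mathbf 1\{a=b\}\qquad(a,b\in\mathcal C), \tag{12}$$
$$\sum_{a\in\mathcal C}|A_a(x)|\le1-\tau\quad(x\in\mathbb R),\qquad\sum_{a\in\mathcal C}|G_a(q)|\le1-\tau\quad(q\in\mathbb Z\setminus\mathcal C). \tag{13}$$
For a pair, the first bound holds because the two squared cosines sum to $1$. The second sum is at most $1-\kappa^2+2\tau/\kappa=1-\kappa^2/2$ for a pair, and at most $1-\kappa$ for a single point. Finally, $|B_a(x)|\le w(x-a)$, and
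$$|A_a(x)|+|B_a(x)|\le C(1+\operatorname{dist}(x,\mathcal C))^{-2}, \tag{14}$$
where $C$ depends only on $\delta$.

### C. Admissible Supports

Let $R$ be a large constant, chosen below. Constants in $O(1/R)$ terms depend only on $M$ and $\delta$. Let $\mathcal D$ be the set of sums of at most four terms $\pm P_m$, including the empty sum. Link two distinct cells if their difference is within $R$ of $\mathcal D$. The resulting graph has bounded degree.

Call $S$ *admissible* if no target is within $R$ of $\mathcal D\cup\{N/2\}$ and one of the following holds.

- **(I)** Every connected component of $S$ has fewer than $r$ targets.
- **(II)** Exactly one carrier $m_*$ is resonant, every component has at most two targets, and no two targets differ by exactly $P_{m_*}$.

Fix an admissible $S$ with $|S|\le2N^{0.7}$. Put $\sigma_a=1$ for $a<N/2$ and $\sigma_a=-1$ otherwise. The *$m$-alias* of a cell $a$ is the real number $a^{(m)}=a+\sigma_aP_m$.

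If $a\in S$, $m$ is resonant and $a^{(m)}\in\mathcal N$, call $a^{(m)}$ an *$m$-ghost* and set $\boldsymbol u_{a^{(m)}}=\boldsymbol\Pi_m\boldsymbol u_a$. The $m$-alias of this ghost is $a$. Admissibility makes all targets and ghosts distinct. Let $T$ be the set of all of them, and let $T_m$ be $T$ without the $m$-ghosts.

Divide $T$ into *clusters* by joining points at distance at most $R$. We record four facts.

**(F1)** Points of $T$ and their aliases are farther than $R$ from $0$ and $N$. Two such points arising from different components of $S$ are farther than $R$ apart. Both statements follow from the definition of $\mathcal D$.

**(F2)** A cluster has one or two points, lying on the same side of $N/2$. Indeed, a target and its ghosts are at mutual distances of order $N$, so a cluster contains at most one point from each target of a component. Under (I) with $r=2$, all clusters are single points.

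**(F3)** For resonant $m$, the $m$-alias of a cluster containing a target is either another cluster or farther than $R$ from the grid. This follows from (F1) and (F2).

**(F4)** Suppose a component produces a two-point cluster $\mathcal C$, with sign $\sigma$. Its only other possible cluster is the $m_*$-alias of $\mathcal C$, under (II). These clusters and their aliases with $P_m\notin\mathbb Z$ are translates of $\mathcal C$ by $0$ and $\sigma P_m$, and possibly by $\sigma P_{m_*}$ and $\sigma(P_{m_*}-P_m)$. The shifts are distinct fixed multiples of $N$, so the translates are at mutual distances of order $N$.

### D. Cancelling the Aliases

Fix $m$ and write $P=P_m$. If $P\in\mathbb Z$, set $\mu_a\equiv1$. Otherwise write $P=Q+\theta$, with $Q\in\mathbb Z$ and $0<|\theta|\le1/2$, and set
$$\psi(x)=\frac{e(\theta x/P)-1}{\theta},\qquad\mu_a(x)=\frac{\psi(x)-\psi(a^{(m)})}{\psi(a)-\psi(a^{(m)})}.$$
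We have $|\psi'|=2\pi/P$, and the last denominator has modulus $2|\sin\pi\theta|/|\theta|\ge4$. So $\mu_a$ equals $1$ at $a$, vanishes at $a^{(m)}$, and is $C/N$-Lipschitz, uniformly in $\theta$. For integer $q$,
$$\psi(q)\,e(-nq/P)=\frac{e(-(n+Q)q/P)-e(-nq/P)}{\theta}. \tag{15}$$
This function lies in $\mathcal V_m$ whenever both $n$ and $n+Q$ lie in $\Omega_m$.

Define
$$[\boldsymbol L_m]_{q,a}=\sum_{i\in\mathbb Z}A_a(q+iP)+\mu_a(q)\sum_{i\in\mathbb Z}B_a(q+iP),\qquad q\in\mathcal N,\ a\in T_m,$$
where the kernels are those of the cluster of $a$. We verify the hypotheses of Lemma 3.

*Realizability.* Up to translation, the kernels take at most $2R+1$ forms. For each kernel $F(\cdot-a)$, Poisson summation gives
$$\sum_iF(q-a+iP)=\frac1P\sum_n\hat F(n/P)\,e(-n(q-a)/P). \tag{16}$$
For $m\ge1$, the spectral bounds leave only indices $n\in\mathcal N$. For $m=0$, reduce $n$ modulo $N$.

Let $\gamma=\alpha/M$. In each sum with no nonconstant multiplier, weight term $n$ by $\mathbf 1\{n\in\Omega_m\}/\gamma$. In each sum multiplied by a nonconstant $\mu_a$, weight it by $\mathbf 1\{n,n+Q\in\Omega_m\}/\gamma^2$. In the latter sums $0\le n\le0.9\delta P$, so the pairs $\{n,n+Q\}$ are disjoint subsets of $\mathcal N$.

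Within each sum, the weights are therefore independent and bounded, with mean $1$. By (15), the weighted columns lie in $\mathcal V_m$. Since $\mu_a$ is a combination of $1$ and the bounded function $\psi|_{\mathcal N}$ with bounded coefficients, the change in $\boldsymbol L_m$ is a bounded sum of terms (11).

*Row and column sums.* Let $H_{m,a}=G_a$ if $P\in\mathbb Z$, and $H_{m,a}=A_a$ otherwise. Among the translates $a+iP$, all except $a$ and $a^{(m)}$ are at distance at least $cN$ from the grid. By (14) and the properties of $\mu_a$,
$$[\boldsymbol L_m]_{q,a}=G_a(q)+H_{m,a}(q-\sigma_aP)+O(1/N). \tag{17}$$
The last terms sum to $O(|T|/N)=o(1)$ over $T_m$. The absolute row sums of $\boldsymbol L_m$ are thus bounded by a constant $C_0$ independent of $R$.

Take $a,b\in T_m$. By (12), either $G_a(b)=\mathbf 1\{a=b\}$ or $b$ is farther than $R$ from the cluster of $a$. We claim similarly that either $H_{m,a}(b-\sigma_aP)=0$ or $b$ is farther than $R$ from the $m$-alias of that cluster.

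Suppose $b$ is within $R$ of this alias. By (F1), $m\ne0$, and $a,b$ arise from the same component. There are three cases.

- If $P\notin\mathbb Z$, then (F4) forces the cluster of $a$ to be a single point. Hence $H_{m,a}=A_a=0$.
- If $m$ is resonant and (I) holds, then $a$ and $b$ arise from one target and neither is an $m$-ghost. Thus $|a-b|$ is $0$, $P_{m'}$ or $|P_{m'}-P_{m''}|$, with $m',m''\ne m$. Each differs from $P$ by order $N$, so this case cannot occur.
- If $m=m_*$ and (II) holds, then $a,b\in S$. The point $b-\sigma_aP$ is the ghost of $b$, belongs to the cluster of $a$, and differs from $a$. The kernel vanishes there by (12).

This proves the claim. Summing (14) over distances exceeding $R$ shows that the absolute row and column sums of $\boldsymbol L_m[T_m]-\boldsymbol I$ are $O(1/R)+o(1)$.

### E. The Certificate

Define $\boldsymbol y_m\in\mathbb C^{T_m}$ by $y_m(a)\boldsymbol\chi_m=\boldsymbol\Pi_m\boldsymbol u_a$. Its entries vanish at the ghosts in $T_m$. At the targets they are independent and centered, with modulus at most $1$. Apply Lemma 3 to each carrier, and assemble the resulting functions into $\boldsymbol\eta$ by (3).

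We have $\boldsymbol\eta_a=\boldsymbol u_a$ on all of $T$. Indeed, component $m$ is prescribed on $T_m$, and it is correct at the $m$-ghosts because every function in $\mathcal V_m$ has period $P_m$. In particular, (4) gives $\|\boldsymbol\eta_a\|_*<1$ at every ghost.

For the other cells, substitute (17). By (F3), the alias terms of the resonant carriers either supply the kernels of the ghosts or are centered farther than $R$ from the grid. The latter also holds for $m=0$. Therefore, uniformly in $q$,
$$\boldsymbol\eta_q=\sum_{a\in T}G_a(q)\boldsymbol u_a+\sum_{m:\,P_m\notin\mathbb Z}\ \sum_{a\in T}A_a(q-\sigma_aP_m)\boldsymbol\Pi_m\boldsymbol u_a+O(1/R+\varepsilon)+o(1).$$

The nonzero terms are centered at the clusters and at the aliases of the two-point clusters. By (F1) and (F4), these sets are more than $R$ apart. A cell $q\notin T$ is within $R/2$ of at most one of them. That set contributes at most $1-\tau$ in dual norm by (13), and the others contribute $O(1/R)$ by (14).

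Choose $R$ large and $\varepsilon$ small, depending only on $M$ and $\delta$. Then $\|\boldsymbol\eta_q\|_*\le1-\tau/2$ for all $q\notin T$. Since $S\subset T_m$ for every $m$, the first assertion of Lemma 3 and (2) give the linear independence required in Lemma 1. Thus, uniformly over admissible supports with $|S|\le2N^{0.7}$, recovery succeeds with probability $1-O(1/N)$.

### F. Probability of Admissibility

For $K>N^{0.7}$, the lower bound in (6) is trivial. Otherwise, with probability $1-o(1)$, we have $|S|\le2N^{0.7}$ and the boundedly many cells near $\mathcal D\cup\{N/2\}$ are empty.

The link graph has at most $CN$ connected sets of size $r$. For each, the event that it is not fully occupied is decreasing. By Harris's inequality [13], decreasing events of independent variables are positively correlated. So (I) holds with probability at least
$$(1-\rho^r)^{CN}\ge\exp(-2CN\rho^r),$$
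which proves (6).

For (7), we may assume $K\le N^{0.6}$, since otherwise both sides are $o(1)$. The expected number of occupied connected triples is then $O(N\rho^3)=o(1)$. Hence (II) holds with probability
$$(1-\rho^2)^{N-P_{m_*}}-o(1)=\exp\big(-(N-P_{m_*})\rho^2\big)+o(1).$$
This matches (5), and $N-P_{m_*}=Nm_*\delta/(1+m_*\delta)$. ∎

## Appendix C: Proof of Proposition 5

With $w$ and $\nu$ as in Appendix B, let $F(x)=e(-\nu x)\operatorname{sinc}(x)w(x)$. Its spectrum lies in $[0.3\delta,\,1+0.7\delta]$. It equals $1$ at zero and vanishes at all other integers. Set
$$[\boldsymbol L_m]_{q,a}=\sum_{i\in\mathbb Z}F(q-a+iP_m),\qquad a\in S .$$
This matrix has bounded absolute row sums. It is realizable by (16), with the weights $\mathbf 1\{n\in\Omega_m\}/\gamma$.

For $q$ and $a$ in the reduced grid, the term $i=0$ equals $\mathbf 1\{q=a\}$. The other terms have arguments of modulus at least $R+(|i|-1)P_m$, so their absolute row and column sums on the reduced grid are $O(1/R)+O(1/N)$.

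Apply Lemma 3 with $T=S$ and $y_m(a)\boldsymbol\chi_m=\boldsymbol\Pi_m\boldsymbol u_a$. With probability $1-O(1/N)$, we obtain the required linear independence and a vector (3) with $\boldsymbol\eta_q=\boldsymbol u_q$ on $S$. On the rest of the reduced grid, $\|\boldsymbol\eta_q\|_*=O(1/R+\varepsilon)$. This is less than $1$ for large $R$ and small $\varepsilon$, and Lemma 1 applies. ∎
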